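\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newenvironment{pf}{{\noindent\it Proof:}}{\hfill $\blacksquare$\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\be}{\mathbf{e}}
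\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\RS}{R_{Z_\Sigma}}

\begin{document}

\title{On the key rates of hierarchical secure aggregation against relay and user collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical secure aggregation (HSA) lets a server add up the inputs of $N$ users through a layer of relays that must learn nothing about them. This paper studies the secret keys needed in a homogeneous network, with $n$ relays per user and $m$ users per relay, when the server is trusted and up to $T_h$ relays collude with up to $T_u$ users. Xu, Han, Wan and Ge determined when the optimal load $1/n$ can be attained on every link, and found the optimal key rates for certain cyclic topologies with $T_h=1$. We work at the optimal load and treat the whole range in which it is attainable. For cyclic and multiple cyclic networks, we obtain the region of individual and source key rates in closed form throughout this range. For an arbitrary homogeneous network, we obtain this region when $T_h\ge n$ or $T_u<N-2m$. We also find its minimum individual key rate exactly when $T_h=1$ or $T_u\le N-m-2$, and within a factor $1+1/(N-T_u)$ in all other cases. When $T_hm+T_u<N$, we remove the restriction on the load and characterize the full region of communication and key rates. The converse bounds hold for nonlinear schemes, and the achievability results all come from one linear construction.
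\end{abstract}

\begin{IEEEkeywords}
Secure aggregation, hierarchical network, relay-user collusion, key rate, generic subspaces
\end{IEEEkeywords}

\section{Introduction}

Secure aggregation allows the server of a federated learning system to obtain the sum of the users' updates while the updates themselves stay hidden \cite{Bonawitz}. In its information-theoretic form \cite{ZhaoSun22,ZhaoSun24}, the users mask their inputs with correlated keys that cancel in the sum. The keys cannot be reused. The key stored by each user and the total randomness behind all keys are therefore recurring costs, alongside communication.

Hierarchical secure aggregation (HSA) places a layer of curious relays between the users and the server. Zhang {\it et al.} \cite{ZhangTree} found the optimal rates when each user has a single relay. That topology has since been studied with heterogeneous security constraints \cite{LiHetero}, dropouts \cite{LiDropout}, groupwise keys \cite{LuGroupwise} and linearly separable tasks \cite{ZhangLSC}. Users with several relays were considered by Egger {\it et al.} \cite{Egger} and by Zhang {\it et al.} \cite{ZhangCyclic}. The latter work showed, for cyclic networks without collusion, that a user can protect all of its links with one short key.

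The work closest to this paper is that of Xu, Han, Wan and Ge \cite{Xu}. They considered homogeneous networks, in which each of $N$ users has $n$ relays and each of $K$ relays has $m$ users, and allowed $T_h$ relays to collude with $T_u$ users. They determined when every link can operate at the cut-set load $1/n$. Their general scheme gives each user a key as long as its input, whereas their lower bound on the normalized key length is $\min\{T_h/n,1\}$. They closed this gap for $T_h=1$ on multiple cyclic networks with $T_u+m\le K-n$, and on cyclic networks with $n=2$. They also showed that the lower bound is not always attainable, and asked for the key rates of general networks with large $T_h$ and $T_u$. To our knowledge, these have remained the best results for this model.

We take up this question in the same model, with a trusted server. Our contributions are listed below. The first two concern the load $1/n$ and assume only that this load is attainable.
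\begin{enumerate}
\item For every homogeneous network, we give a converse and a scheme that are governed by the same function of partitions of the honest users. They yield an exact criterion for the individual key bound of \cite{Xu} to be attainable. They determine both key rates if $T_h\ge n$ or $T_u+\min\{T_h,2\}m<N$. They determine the individual key rate if $T_h=1$ or $T_u\le N-m-2$, and in all cases to within a factor $1+1/(N-T_u)$, where the previous gap was a factor of up to $n$.
\item For cyclic and multiple cyclic networks, we determine both key rates in closed form for all $n$, $T_h$ and $T_u$.
\item For every homogeneous network with $T_hm+T_u<N$, we determine the full region of the two communication loads and the two key rates.
\end{enumerate}

Section~\ref{sec:model} describes the model and the results of \cite{Xu}, and Section~\ref{sec:main} states our theorems. The general converse is proved in Section~\ref{sec:converse} and the scheme is built in Section~\ref{sec:scheme}. Section~\ref{sec:further} compares the two and solves the cyclic case. Section~\ref{sec:conclusion} lists what remains open.

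\emph{Notation.} We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $(y)^+=\max\{y,0\}$. Calligraphic letters denote sets and script letters denote linear spaces. A set used as a subscript denotes the corresponding tuple, as in $W_{\cC}=(W_i)_{i\in\cC}$. The complement of a user set $\cC$ is $\bar{\cC}$.

\section{System model and related results}\label{sec:model}

\subsection{System model}
We use the model of \cite{Xu}. User $i\in[N]$ is linked to a set $\cH_i\subseteq[K]$ of $n<K$ relays, and every relay is linked to $m$ users, so $Nn=Km$. For $\cC\subseteq[N]$, let $\cH(\cC)=\bigcup_{i\in\cC}\cH_i$. In a \emph{multiple cyclic network}, the relays are indexed by $\mathbb{Z}_K$, and the $N=tK$ users form $K$ \emph{classes} of size $t$. The users of class $u\in\mathbb{Z}_K$ are linked to the relays $u-n+1,\dots,u$, so that $m=tn$. The network is \emph{cyclic} if $t=1$.

The inputs $W_1,\dots,W_N$ are independent and uniform on $\F_q^L$. User $i$ holds a key $Z_i$ of $L_Z$ symbols. All keys are functions of a source key of $L_{Z_\Sigma}$ symbols, which is independent of the inputs. We write $W=W_{[N]}$ and $Z=Z_{[N]}$. User $i$ sends a function $X_{i,j}$ of $(W_i,Z_i)$ to each relay $j\in\cH_i$, and relay $j$ sends the server a function $Y_j$ of what it receives. Let $X_{\cC,\cA}$ be the tuple of messages from the users in $\cC$ to the relays in $\cA$, and let $X_{\cC}=X_{\cC,[K]}$. For $T_h\ge1$ and $0\le T_u<N$, a scheme is \emph{$(0,T_h,T_u)$-secure} if it meets two conditions.
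\begin{itemize}
\item \emph{Decodability.} The sum $S=\sum_{i}W_i$ is a function of $Y_{[K]}$.
\item \emph{Security.} For all $\cA\subseteq[K]$ and $\cT\subseteq[N]$ with $|\cA|\le T_h$ and $|\cT|\le T_u$,
\begin{equation}\label{eq:sec}
I(W;X_{[N],\cA}\mid W_{\cT},Z_{\cT})=0.
\end{equation}
\end{itemize}
With entropies in $q$-ary units, the rates of a scheme are
\[R_X=\max_{i,j}\frac{H(X_{i,j})}{L},\quad R_Y=\max_j\frac{H(Y_j)}{L},\quad R_Z=\frac{L_Z}{L},\quad \RS=\frac{L_{Z_\Sigma}}{L}.\]
The region $\cR^*$ is the closure of the set of tuples that dominate the rates of some secure scheme, where $q$ is fixed and $L$ is arbitrary. The \emph{key rate region at the optimal load} is
\[\cK^*=\{(R_Z,\RS):(1/n,1/n,R_Z,\RS)\in\cR^*\}.\]
Throughout the paper,
\[b=N-T_u,\qquad \tau=\min\{T_h,n\}.\]

\subsection{Related results}
\begin{thm}[Theorems 4--10 of \cite{Xu}]\label{thm:known}
Every scheme has $R_X,R_Y\ge1/n$. The pair $(1/n,1/n)$ is attainable if and only if
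\begin{equation}\label{eq:feas}
|\cH(\cB)|\ge n+T_h\quad\text{for all }\cB\subseteq[N]\text{ with }|\cB|=b.
\end{equation}
Under \eqref{eq:feas} and at this load, the following hold.
\begin{enumerate}
\item The key rates $(R_Z,\RS)=(1,N-1)$ are achievable.
\item Every scheme has $R_Z\ge\tau/n$. If $T_hm+T_u<N$, it also has $\RS\ge(\tau T_u+T_hm)/n$.
\item For $T_h=1$, both bounds are attained on multiple cyclic networks with $T_u+m\le\min\{N-1,K-n\}$, and on cyclic networks with $n=2$ and $T_u\le N-3$. On the latter networks, $(1,N-1)$ is optimal for $T_u=N-2$.
\end{enumerate}
\end{thm}
In \cite{Xu}, condition \eqref{eq:feas} is phrased through the colluders: $T_h\le K-n$, and no $T_u$ users include all the users of $K-T_h-n+1$ relays. Taking complements gives the form above. Our proofs do not depend on Theorem~\ref{thm:known}.

\section{Main results}\label{sec:main}

For a relay set $\cA$ with $|\cA|\le T_h$ and a user set $\cC$, define
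\[a_i=|\cH_i\cap\cA|,\qquad e(\cA,\cC)=\sum_{i\in\cC}a_i,\qquad d(\cA,\cC)=n-|\cH(\cC)\setminus\cA|,\]
where the set $\cA$ in $a_i$ will be clear from the context. Thus $e(\cA,\cC)$ counts the links of $\cC$ that $\cA$ observes. A positive $d(\cA,\cC)$ means that $\cC$ has too few relays outside $\cA$ to carry its share of the sum. Note that
\begin{equation}\label{eq:da}
d(\cA,\cC)\le d(\cA,\{i\})=a_i\le\tau\qquad(i\in\cC).
\end{equation}
Let $e^*$ be the maximum of $e(\cA,\cB)$ over $|\cA|=T_h$ and $|\cB|=b$. Then $e^*\le T_hm$.

A \emph{pattern} $\pi=(\cA;\cB_0,\cB_1,\dots,\cB_s)$ consists of a set $\cA$ of $T_h$ relays and a partition of a set $\cB$ of $b$ users, where $s\ge1$ and only $\cB_0$ may be empty. Define
\[\Delta(\pi)=\sum_{p=1}^s d(\cA,\cB_p)-\sum_{i\in\cB_0}(\tau-a_i)-(s-1)(\tau b-e^*)\]
and
\[\xl=\max_{\pi:\Delta(\pi)>0}\frac{\Delta(\pi)}{|\cB_0|+(s-1)\min\{2b,N\}},\qquad
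\xu=\max_{\pi:\Delta(\pi)>0}\frac{\Delta(\pi)}{|\cB_0|+(s-1)b}.\]
An empty maximum is $0$. Under \eqref{eq:feas}, a pattern with $s=1$ and $\cB_0=\emptyset$ has $\Delta(\pi)\le0$, so no denominator vanishes. Clearly $\xl\le\xu\le2\xl$. Finally, let
\[\cQ(k)=\left\{(R_Z,\RS):R_Z\ge\frac kn,\ \RS\ge\frac{kT_u+e^*}{n}\right\}.\]

We begin with the converse, which is proved in Section~\ref{sec:converse}-A.

\begin{thm}\label{thm:lower}
In a homogeneous network satisfying \eqref{eq:feas}, every $(R_Z,\RS)\in\cK^*$ satisfies
\[R_Z\ge\frac{\tau+\xl}{n},\qquad \RS\ge\frac{\tau T_u+e^*}{n}.\]
\end{thm}

The scheme for the next theorem is given in Section~\ref{sec:scheme}.

\begin{thm}\label{thm:upper}
In a homogeneous network satisfying \eqref{eq:feas}, we have $\tau+\xu\le n$ and $\cQ(\tau+\xu)\subseteq\cK^*$. For every $q$, a linear scheme attains the corner point of $\cQ(\tau+\xu)$.
\end{thm}

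Since $\xl$ and $\xu$ vanish together, the two theorems decide when the individual key bound of \cite{Xu} is tight.

\begin{cor}\label{cor:criterion}
Under \eqref{eq:feas}, the region $\cK^*$ contains a point with $R_Z=\tau/n$ if and only if $\Delta(\pi)\le0$ for every pattern $\pi$. In that case, $\cK^*=\cQ(\tau)$.
\end{cor}

Let $R_Z^*$ be the least value of $R_Z$ in $\cK^*$. The following comparison is proved in Section~\ref{sec:further}-A.

\begin{thm}\label{thm:match}
Consider a homogeneous network satisfying \eqref{eq:feas}.
\begin{enumerate}
\item If $T_h\ge n$ or $T_u+\min\{T_h,2\}m<N$, then $\cK^*=\cQ(\tau)$.
\item If $T_u\le N-m-2$, then $\xl=\xu$ and $R_Z^*=(\tau+\xu)/n$.
\item If $T_h=1$ and $T_u\ge N-m$, then $R_Z^*=\frac1n\left(1+\frac1{b-t}\right)$, where $t$ is the largest number of users that have the same set of relays.
\item In all cases, $\tau+\xl\le nR_Z^*\le\tau+\xu\le(1+1/b)(\tau+\xl)$.
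\end{enumerate}
\end{thm}

Under the hypothesis of the source key bound in \cite{Xu}, a higher load does not reduce the keys. This gives the full region, as shown in Section~\ref{sec:converse}-B.

\begin{thm}\label{thm:full}
For every homogeneous network with $T_hm+T_u<N$,
\[\cR^*=\left\{R_X\ge\frac1n,\ R_Y\ge\frac1n,\ R_Z\ge\frac\tau n,\ \RS\ge\frac{\tau T_u+T_hm}{n}\right\}.\]
\end{thm}

For multiple cyclic networks, no gap remains in either key rate. The proof is in Section~\ref{sec:further}-B.

\begin{thm}\label{thm:cyclic}
A multiple cyclic network with $N=tK$ satisfies \eqref{eq:feas} if and only if $T_h\le K-n$ and $b>tT_h$. In this range, $\cK^*=\cQ(\tau+x^*)$, where
\begin{align}
x^*&=\max\left\{\frac{T_h-\ell+1}{b-\ell t}:\ \ell\in[T_h],\ \ell\ge\Big\lceil\frac bt\Big\rceil-n+T_h\right\},\label{eq:xstar}\\
e^*&=\min_{\theta\in[0:\tau]}\big\{\theta b+t(T_h-\theta)(n-\theta)\big\}.\label{eq:estar}
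\end{align}
The set in \eqref{eq:xstar} is empty, and $x^*=0$, exactly when $b>m$.
\end{thm}

For $t=1$, the ratio in \eqref{eq:xstar} is nonincreasing in $\ell$ because $b\ge T_h+1$. Taking the least $\ell$ gives the following.

\begin{cor}\label{cor:cyclic}
For a cyclic network with $T_h\le N-n$ and $b>T_h$, we have $\cK^*=\cQ(\tau+x^*)$ with
\[x^*=\begin{cases}
0,& b>n,\\
\frac{n+1-b}{n-T_h},& n-T_h+1\le b\le n,\\
\frac{T_h}{b-1},& b\le n-T_h.
\end{cases}\]
\end{cor}

\emph{Analysis of Results:} Theorem~\ref{thm:full} shows that the two bounds in Theorem~\ref{thm:known}(2) are attained on every homogeneous network and for every $T_h$, whenever both apply. Theorem~\ref{thm:cyclic} contains all cases of Theorem~\ref{thm:known}(3). For instance, $n=2$, $T_h=1$ and $b=2$ in Corollary~\ref{cor:cyclic} give $x^*=1$ and $e^*=2$, hence the key rates $(1,N-1)$. The optimal key is in general not a whole number of link messages.

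\begin{example}
For the cyclic network with $N=10$, $n=5$ and $T_h=2$, the load $1/5$ is attainable for $T_u\le7$. Theorem~\ref{thm:known} gives only $2/5\le R_Z^*\le1$ and the achievable source key rate $9$. The optimal pair $(R_Z,\RS)$ is $(\frac25,\frac{2T_u+10}{5})$ for $T_u\le4$. For $T_u=5,6,7$, it is $(\frac7{15},\frac{62}{15})$, $(\frac8{15},\frac{24}5)$ and $(\frac35,\frac{27}5)$, respectively.
\end{example}

\section{Converse proof}\label{sec:converse}

Fix a tuple in $\cR^*$ and a sequence of schemes that witnesses it, and measure all entropies in units of $L/n$ symbols. The joint entropies of the finitely many variables $W_i,Z_i,X_{i,j},Y_j,S$ are then bounded, so they converge along a subsequence. In the converse proofs, $H$ denotes this limit. It satisfies all Shannon inequalities and all entropy identities of the model, with $H(W_i)=n$. At the optimal load, $H(X_{i,j})\le1$ and $H(Y_j)\le1$.

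We write $h(\cdot\mid\cdot)=H(\cdot\mid\cdot\,,W)$. Given $W$, the messages of a user are functions of its key, so
\begin{equation}\label{eq:hkey}
h(X_{\cC})\le nR_Z|\cC|,\qquad h(X_{[N]})\le n\RS.
\end{equation}
We also use Shearer's inequality \cite{Shearer}: if a random index set $\cJ$ contains each index with probability $p$, then $\mathbb{E}\,H(V_{\cJ}\mid U)\ge pH(V\mid U)$ for any tuple $V$ and any $U$.

The first lemma adapts arguments of \cite{ZhangCyclic,Xu} and does not assume the optimal load. Let
\[f_i(\cA)=H(X_{\{i\},\cA}\mid Z,W_{[N]\setminus\{i\}}).\]

\begin{lem}\label{lem:basic}
We have $f_i([K])\ge n$ and $R_X,R_Y\ge1/n$. For $|\cA|\le T_h$, $|\cT|\le T_u$, $\cC\subseteq\bar\cT$ and $i\in\bar\cT$,
\begin{align}
h(X_{\cC,\cA}\mid X_{\cT})&\ge\sum_{i'\in\cC}f_{i'}(\cA),\label{eq:mask}\\
h(X_{\{i\}}\mid X_{\cT})&\ge\tau.\label{eq:one}
\end{align}
At the optimal load, the right side of \eqref{eq:mask} is at least $e(\cA,\cC)$.
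\end{lem}
\begin{pf}
Given $(Z,W_{[N]\setminus\{i\}})$, each of $X_{\{i\}}$ and $Y_{\cH_i}$ determines $Y_{[K]}$, hence $S$, and hence $W_i$. Both tuples thus have conditional entropy at least $n$. Each has $n$ entries, which proves the first sentence. Next,
\[h(X_{\cC,\cA}\mid X_{\cT})\ge H(X_{\cC,\cA}\mid W,Z_{\cT})=H(X_{\cC,\cA}\mid W_{\cT},Z_{\cT})\ge\sum_{i'\in\cC}f_{i'}(\cA).\]
The first step holds because $(W,Z_{\cT})$ determines $X_{\cT}$, the second is \eqref{eq:sec}, and the third uses the chain rule and further conditioning. By Shearer's inequality, some $\tau$-subset $\cA$ of $\cH_i$ has $f_i(\cA)\ge\tau$, which gives \eqref{eq:one}. At the optimal load, $f_i(\cA)\ge f_i([K])-(n-a_i)\ge a_i$.
\end{pf}

By the chain rule and \eqref{eq:one},
\begin{equation}\label{eq:chain}
h(X_{\cT})\ge h(X_{\cT'})+\tau|\cT\setminus\cT'|\qquad(\cT'\subseteq\cT,\ |\cT|\le T_u).
\end{equation}

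\subsection{Proof of Theorem~\ref{thm:lower}}
Assume the optimal load. Security forces the observed messages to be fully masked. The next lemma shows that part of this masking must be known to the other users, since they have to cancel it.

\begin{lem}\label{lem:cut}
For every nonempty $\cC\subseteq[N]$, we have $h(X_{\cC,\cA}\mid X_{\bar\cC})\le e(\cA,\cC)-d(\cA,\cC)$.
\end{lem}
\begin{pf}
Let $U=(W_{\bar\cC},X_{\bar\cC})$. As $\cC$ is nonempty and $U$ is a function of $(W_{\bar\cC},Z)$, we have $H(S\mid U)=n$. The pair $(U,X_{\cC,\cA})$ determines every $Y_j$ with $j\notin\cH(\cC)\setminus\cA$. By decodability, $H(S\mid U,X_{\cC,\cA})\le|\cH(\cC)\setminus\cA|$. Therefore,
\begin{align*}
h(X_{\cC,\cA}\mid X_{\bar\cC})\le H(X_{\cC,\cA}\mid U,S)&=H(X_{\cC,\cA}\mid U)+H(S\mid U,X_{\cC,\cA})-H(S\mid U)\\
&\le e(\cA,\cC)+|\cH(\cC)\setminus\cA|-n,
\end{align*}
as claimed.
\end{pf}

We now apply Lemma~\ref{lem:cut} to the parts $\cB_1,\dots,\cB_s$ of a pattern at once. Step \eqref{eq:dtc} below is the standard comparison of Han's dual total correlation \cite{Han} with the total correlation.

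\begin{lem}\label{lem:pattern}
For a pattern $\pi$, let $\cT=\bar\cB$ and $\Gamma=\sum_{p=1}^sh(X_{\cB_p})+h(X_{\cT\cup\cB_0})-h(X_{[N]})$. Then
\[\sum_{p=1}^sd(\cA,\cB_p)+e(\cA,\cB_0)\le h(X_{\cB_0}\mid X_{\cT})+(s-1)\Gamma.\]
\end{lem}
\begin{pf}
Let $h'$ denote $h$ with further conditioning on $X_{\cT\cup\cB_0}$. For $p\in[s]$, put $V_p=X_{\cB_p}$ and $O_p=X_{\cB_p,\cA}$. Let $V=V_{[s]}$, $O=O_{[s]}$ and $V_{-p}=V_{[s]\setminus\{p\}}$. Since $O_p$ is part of $V_p$, the chain rule gives
\[h'(V)-h'(O)=h'(V\mid O)\ge\sum_ph'(V_p\mid O_p,V_{-p})=\sum_p\big(h'(V_p\mid V_{-p})-h'(O_p\mid V_{-p})\big).\]
By subadditivity,
\begin{equation}\label{eq:dtc}
h'(V)-\sum_ph'(V_p\mid V_{-p})=\sum_ph'(V_{-p})-(s-1)h'(V)\le(s-1)\Gamma.
\end{equation}
Also, $h'(O_p\mid V_{-p})=h(X_{\cB_p,\cA}\mid X_{\bar\cB_p})$. These relations and Lemma~\ref{lem:cut} yield
\[h'(O)\le\sum_{p=1}^s\big(e(\cA,\cB_p)-d(\cA,\cB_p)\big)+(s-1)\Gamma.\]
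On the other hand, Lemma~\ref{lem:basic} gives $e(\cA,\cB)\le h(X_{\cB,\cA}\mid X_{\cT})\le h(X_{\cB_0}\mid X_{\cT})+h'(O)$. Combining the two bounds completes the proof.
\end{pf}

\emph{Proof of $\RS\ge(\tau T_u+e^*)/n$}: Let $(\cA^*,\cB^*)$ attain $e^*$, and let $\cT^*$ be the complement of $\cB^*$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:total}
h(X_{[N]})\ge h(X_{\cT^*})+e^*.
\end{equation}
The bound follows from \eqref{eq:hkey} and \eqref{eq:chain}.

\emph{Proof of $R_Z\ge(\tau+\xl)/n$}: Put $k=nR_Z$, so that $k\ge\tau$ by \eqref{eq:one}. Fix a pattern, and let $\nu=|\cT\setminus\cT^*|=|\cT^*\setminus\cT|\le\min\{b,T_u\}$. Comparing both $\cT$ and $\cT^*$ with their intersection, by means of \eqref{eq:hkey} and \eqref{eq:chain}, we get $h(X_{\cT})-h(X_{\cT^*})\le(k-\tau)\nu$. Hence, by \eqref{eq:total},
\[\Gamma\le kb+h(X_{\cT})-h(X_{[N]})\le kb-e^*+(k-\tau)\nu\le\tau b-e^*+(k-\tau)\min\{2b,N\}.\]
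Substituting this and $h(X_{\cB_0}\mid X_{\cT})\le k|\cB_0|$ into Lemma~\ref{lem:pattern} gives
\[\Delta(\pi)\le(k-\tau)\big(|\cB_0|+(s-1)\min\{2b,N\}\big).\]
Thus $k-\tau\ge\xl$.

\subsection{Proof of Theorem~\ref{thm:full}}
Here the load is arbitrary. The bounds on $R_X$, $R_Y$ and $R_Z$ follow from Lemma~\ref{lem:basic} and \eqref{eq:hkey}. For a uniformly random $T_h$-subset $\cA$ of $[K]$, Shearer's inequality gives
\[\mathbb{E}\sum_{i\in[N]}f_i(\cA)\ge\frac{T_h}{K}Nn=T_hm.\]
Fix $\cA$ with $\sum_if_i(\cA)\ge T_hm$. At most $T_hm$ users are linked to $\cA$, so there is a set $\cT$ of $T_u$ users with no link to $\cA$. By \eqref{eq:mask} and \eqref{eq:chain}, $n\RS\ge h(X_{[N]})\ge\tau T_u+T_hm$.

For achievability, note that $b>T_hm$. For all $|\cA|=T_h$ and $|\cB|=b$, some user of $\cB$ therefore has no link to $\cA$, and $|\cH(\cB)\setminus\cA|\ge n$. This implies \eqref{eq:feas}. Theorem~\ref{thm:match}(1), proved below, and $e^*\le T_hm$ complete the proof.

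\section{Achievable scheme}\label{sec:scheme}

This section proves Theorem~\ref{thm:upper}. As in \cite{Xu}, the inputs are carried by an MDS code and the masks sum to zero. We confine all masks to a common space $\sM$, and the mask of user $i$ to a subspace $\sM_i\subseteq\sM$. The general scheme of \cite{Xu} corresponds to taking all of these spaces to be the whole input space, and its scheme for $n=2$ and $T_u=N-3$ to taking them to be one line. We choose the two dimensions separately and put the spaces in generic position.

\subsection{Choice of the dimensions}
For a pattern and real numbers $k$ and $\mu$, consider the inequality
\begin{equation}\label{eq:P}
\sum_{p=1}^s\big(\mu-d(\cA,\cB_p)\big)+\sum_{i\in\cB_0}(k-a_i)\ge\mu.
\end{equation}
It has three properties.
\begin{enumerate}
\item[(P1)] At $\mu=kb-e^*$, the left side minus the right side is $(k-\tau)(|\cB_0|+(s-1)b)-\Delta(\pi)$. So $\tau+\xu$ is the least $k\ge\tau$ for which all patterns satisfy \eqref{eq:P} with $\mu=kb-e^*$.
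\item[(P2)] Increasing $\mu$ preserves \eqref{eq:P}, and for $s=1$ the inequality does not depend on $\mu$.
\item[(P3)] If all patterns with $s=1$ satisfy \eqref{eq:P}, then $kb-e^*\ge k$. To see this, take a pair $(\cA,\cB)$ attaining $e^*$ and let $\cB_1$ be a singleton.
\end{enumerate}
We also use \eqref{eq:P} with $s=0$ and $\cB_0=\cB$. It then holds for all $(\cA,\cB)$ if and only if $\mu\le kb-e^*$.

\begin{lem}\label{lem:dims}
Let $k=\tau+\xu$ and $\mu=\min\{n,kb-e^*\}$. Then $\tau\le k\le\mu\le n$, and \eqref{eq:P} holds for every pattern and for $s=0$.
\end{lem}
\begin{pf}
If both parameters in \eqref{eq:P} equal $n$, its left side is
\[\sum_p|\cH(\cB_p)\setminus\cA|+\sum_{i\in\cB_0}|\cH_i\setminus\cA|\ge|\cH(\cB)\setminus\cA|\ge n\]
by \eqref{eq:feas}. Then (P3) gives $nb-e^*\ge n$, and (P2) and (P1) give $k\le n$. By (P1) and (P3), $k\le\mu$.

The case $s=0$ is clear, and so is the case $\mu=kb-e^*$. If $\mu=n$, merging $\cB_1,\dots,\cB_s$ into one part does not increase $\sum_p|\cH(\cB_p)\setminus\cA|$. It thus suffices to consider $s=1$, which is covered by (P1) and (P2).
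\end{pf}

\subsection{Choice of the mask spaces}
The next lemma combines two formulas of Lov\'asz \cite{Lovasz}, for generic points in subspaces and for sections by a generic hyperplane. Tanigawa \cite{Tanigawa} used such a combination in rigidity theory, and Raz and Wigderson \cite{RazWigderson} treated generic sections of higher codimension in zero or large characteristic. Since $q$ is arbitrary here, we give a direct proof that works in every characteristic.

\begin{lem}\label{lem:generic}
Let $\bP$ be an $r\times\omega$ matrix and let $\bQ_i$, $i\in\cB$, be $r'\times\omega$ matrices, all of whose entries are distinct indeterminates over a field $\F_0$. Let $\mathbb{K}$ be the field of rational functions in these entries. Let $\sV_i\subseteq\mathbb{K}^\omega$, $i\in\cB$, be subspaces of dimension at least $r+r'$ that have bases in $\F_0^\omega$. Put $\sV(\cC)=\sum_{i\in\cC}\sV_i$ and $\sS_i=\sV_i\cap\ker\bP\cap\ker\bQ_i$. Then there is a partition $\cB_0,\cB_1,\dots,\cB_s$ of $\cB$, with $s\ge0$ and only $\cB_0$ possibly empty, such that
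\[\dim\sum_{i\in\cB}\sS_i=\sum_{p=1}^s\big(\dim\sV(\cB_p)-r\big)+\sum_{i\in\cB_0}(\dim\sV_i-r-r').\]
\end{lem}
\begin{pf}
Because the entries are indeterminates, $(\bP,\bQ_i)$ maps $\sV_i$ onto $\mathbb{K}^{r+r'}$. Hence $\dim\sS_i=\dim\sV_i-r-r'$. Let $\sS=\sum_i\sS_i$ and $\cB_0=\{i:\sV_i\cap\ker\bP\not\subseteq\sS\}$. For $i\notin\cB_0$, there is a unique linear map $\lambda:\mathbb{K}^r\to\mathbb{K}^\omega/\sS$ with $\lambda(\bP\bv)=\bv+\sS$ for all $\bv\in\sV_i$. Group these indices by their maps into $\cB_1,\dots,\cB_s$, with distinct maps $\lambda_1,\dots,\lambda_s$. By linearity,
\begin{equation}\label{eq:section}
\bv+\sS=\lambda_p(\bP\bv)\qquad(\bv\in\sV(\cB_p)).
\end{equation}
So $\sR_p=\sV(\cB_p)\cap\ker\bP$ lies in $\sS$. It has dimension $\dim\sV(\cB_p)-r$, and $\sS=\sum_p\sR_p+\sum_{i\in\cB_0}\sS_i$. It remains to prove that this sum is direct. Suppose that
\begin{equation}\label{eq:relation}
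\sum_{p=1}^s\bv_p+\sum_{i\in\cB_0}\bz_i=\mathbf{0},\qquad\bv_p\in\sR_p,\ \bz_i\in\sS_i.
\end{equation}
We differentiate this relation formally. A partial derivative maps any subspace with a basis in $\F_0^\omega$ into itself. Below, $\be_\alpha$ is a unit vector and $\bv(\beta)$ is the $\beta$-th coordinate of $\bv$.

Fix $i\in\cB_0$, and let $\partial$ be the derivative in the $(\alpha,\beta)$ entry of $\bQ_i$. It preserves each $\sR_p$ and each $\sS_{i'}$ with $i'\ne i$, so \eqref{eq:relation} gives $\partial\bz_i\in\sS$. Moreover, $\partial\bz_i\in\sV_i\cap\ker\bP$ and $\bQ_i\partial\bz_i=-\bz_i(\beta)\be_\alpha$. If $\bz_i(\beta)\neq0$ for some $\beta$, then varying $\alpha$ shows that $\bQ_i$ maps $\sS\cap\sV_i\cap\ker\bP$ onto $\mathbb{K}^{r'}$. This space also contains $\sS_i$, so it equals $\sV_i\cap\ker\bP$, contrary to $i\in\cB_0$. Hence every $\bz_i$ is zero.

Now suppose that a nontrivial relation $\sum_p\bv_p=\mathbf{0}$ exists, and choose one with the fewest nonzero terms. It has at least two, say $\bv_1$ and $\bv_2$. Let $\partial$ be the derivative in the $(\alpha,\beta)$ entry of $\bP$. Then $\partial\bv_p\in\sV(\cB_p)$ and $\bP\partial\bv_p=-\bv_p(\beta)\be_\alpha$. From $\sum_p\partial\bv_p=\mathbf{0}$ and \eqref{eq:section},
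\[\sum_p\bv_p(\beta)\lambda_p(\be_\alpha)=0\qquad\text{for all }\alpha,\beta.\]
As $\lambda_1\neq\lambda_2$, we can choose $\alpha$ and a linear functional $\varphi$ on $\mathbb{K}^\omega/\sS$ such that the scalars $c_p=\varphi(\lambda_p(\be_\alpha))$ satisfy $c_1\ne c_2$. Applying $\varphi$ gives $\sum_pc_p\bv_p=\mathbf{0}$. Then $\sum_p(c_p-c_1)\bv_p=\mathbf{0}$ is a nontrivial relation with fewer terms, a contradiction.
\end{pf}

Take the rational numbers $k$ and $\mu$ of Lemma~\ref{lem:dims}, and a positive integer $g$ such that $gk$ and $g\mu$ are integers. Let $\F_0$ be a finite extension of $\F_q$ containing distinct elements $\xi_1,\dots,\xi_K$. Over any extension $\F$ of $\F_0$, assign to relay $j$ the space
\[\sE_j=\{(\bv,\xi_j\bv,\dots,\xi_j^{n-1}\bv):\bv\in\F^g\}\subseteq\F^{gn}.\]
By the Vandermonde determinant, $\dim\sum_{j\in\cJ}\sE_j=g\min\{n,|\cJ|\}$. Put $\sV_i(\cA)=\sum_{j\in\cH_i\setminus\cA}\sE_j$.

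\begin{lem}\label{lem:spaces}
Over every sufficiently large finite extension $\F$ of $\F_0$, there are spaces $\sM_i\subseteq\sM\subseteq\F^{gn}$ with $\dim\sM_i=gk$ such that, for all $|\cA|\le T_h$, $|\cB|\ge b$ and $i\in[N]$,
\begin{equation}\label{eq:spaces}
\sM_i+\sV_i(\cA)=\F^{gn},\qquad\sum_{i'\in\cB}\big(\sM_{i'}\cap\sV_{i'}(\cA)\big)=\sM.
\end{equation}
\end{lem}
\begin{pf}
Shrinking $\cA$ or enlarging $\cB$ preserves \eqref{eq:spaces}, so assume $|\cA|=T_h$ and $|\cB|=b$. Take matrices of indeterminates $\bP,\bQ_1,\dots,\bQ_N$ with $\omega=gn$, $r=g(n-\mu)$ and $r'=g(\mu-k)$. Set $\sM=\ker\bP$ and $\sM_i=\ker\bP\cap\ker\bQ_i$. Since $\dim\sV_i(\cA)=g(n-a_i)\ge r+r'$, the map $(\bP,\bQ_i)$ is surjective on $\sV_i(\cA)$. This gives the first identity, as well as $\dim\sM=g\mu$ and $\dim\sM_i=gk$.

By Lemma~\ref{lem:generic}, the sum in the second identity has dimension
\[g\sum_{p=1}^s\big(\mu-d(\cA,\cB_p)^+\big)+g\sum_{i\in\cB_0}(k-a_i)\]
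for some partition of $\cB$. All terms are nonnegative by \eqref{eq:da}. If some $d(\cA,\cB_p)$ is negative, its term alone is $g\mu$. Otherwise, Lemma~\ref{lem:dims} shows that the total is at least $g\mu$. The sum therefore equals $\sM$.

Both identities now hold over $\mathbb{K}$. Choose bases with polynomial entries for the spaces $\sM_i\cap\sV_i(\cA)$. The surjectivity and dimension claims above are certified by finitely many nonzero polynomial minors. Over a large enough $\F$, we can assign values to the indeterminates at which none of them vanishes. The evaluated basis vectors still lie in the evaluated spaces, so \eqref{eq:spaces} holds over $\F$.
\end{pf}

\subsection{Scheme for Theorem~\ref{thm:upper}}
Take $L=gn[\F:\F_q]$ and view each input as a vector in $\F^{gn}$. Every $\bv\in\F^{gn}$ has a unique decomposition $\bv=\sum_{j\in\cH_i}\psi_{i,j}(\bv)$ with $\psi_{i,j}(\bv)\in\sE_j$. Let
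\[\sZ=\Big\{(\bz_1,\dots,\bz_N)\in\sM_1\times\dots\times\sM_N:\ \sum_i\bz_i=\mathbf{0}\Big\}.\]
For $|\cA|\le T_h$ and $|\cT|\le T_u$, define a linear map on $\sZ$ by
\[\Phi_{\cA,\cT}(\bz)=\Big(\bz_{\cT},\ \big(\psi_{i,j}(\bz_i)\big)_{i\in\bar\cT,\,j\in\cH_i\cap\cA}\Big).\]
Its rank is at most $g(k|\cT|+e(\cA,\bar\cT))$. Since $k\ge a_i$, this quantity does not decrease when $\cT$ grows, so it is at most $\rho=g(kT_u+e^*)$.

For a linear map $G:\F^\rho\to\sZ$, the maps $\Phi_{\cA,\cT}\circ G$ and $\Phi_{\cA,\cT}$ thus have the same image unless a certain nonzero polynomial of degree at most $\rho$ in the entries of $G$ vanishes. Taking $|\F|>2^{N+K}\rho$, we fix one $G$ that works for all $(\cA,\cT)$. The source key $Z_\Sigma$ is uniform on $\F^\rho$, and
\[(Z_1,\dots,Z_N)=G(Z_\Sigma),\qquad X_{i,j}=\psi_{i,j}(W_i+Z_i),\qquad Y_j=\sum_{i:\,j\in\cH_i}X_{i,j}.\]
Since $X_{i,j},Y_j\in\sE_j$ and $Z_i\in\sM_i$, the rates are at most $(\frac1n,\frac1n,\frac kn,\frac{kT_u+e^*}{n})$.

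\emph{Decodability}: The server computes $\sum_jY_j=\sum_i(W_i+Z_i)=S$.

\emph{$(0,T_h,T_u)$-security}: Fix $(\cA,\cT)$, and let $\sO=\prod_{i\in\bar\cT}\prod_{j\in\cH_i\cap\cA}\sE_j$. Take any element of $\sO$. By the first identity in \eqref{eq:spaces}, there are $\bz_i\in\sM_i$, $i\in\bar\cT$, whose components $\psi_{i,j}(\bz_i)$ with $j\in\cA$ form this element. By the second identity, $\sum_{i\in\bar\cT}\bz_i=\sum_{i\in\bar\cT}\bv_i$ for some $\bv_i\in\sM_i\cap\sV_i(\cA)$. The vectors $\bz_i-\bv_i$, extended by zeros on $\cT$, form a point of $\sZ$ with the same components on $\cA$.

Hence the image of $\Phi_{\cA,\cT}$ contains $\{\mathbf{0}\}\times\sO$. Since $\Phi_{\cA,\cT}(Z)$ is uniform on this image, the masks in $X_{\bar\cT,\cA}$ are uniform on $\sO$ and independent of $(W,Z_{\cT})$. So $X_{\bar\cT,\cA}$ is independent of $(W,Z_{\cT})$. The remaining observed messages $X_{\cT,\cA}$ are functions of $(W_{\cT},Z_{\cT})$. This proves \eqref{eq:sec} and Theorem~\ref{thm:upper}.

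\section{Further analysis of the key rates}\label{sec:further}

\subsection{Proof of Theorem~\ref{thm:match}}
Let $x_1\ge0$ be the least number such that all patterns with $s=1$ satisfy \eqref{eq:P} with $k=\tau+x_1$. By the definition of $\xl$, we have $x_1\le\xl$. If $k\ge\tau$ and $\mu\ge2\tau$, then \eqref{eq:P} holds for all $s\ge2$, because $\mu-d(\cA,\cB_p)\ge\mu/2$. So (P1) gives
\begin{equation}\label{eq:suff}
k\ge\tau+x_1\ \text{ and }\ kb-e^*\ge2\tau\quad\Longrightarrow\quad\tau+\xu\le k.
\end{equation}

\emph{Proof of 4)}: By (P3), $(\tau+x_1)b-e^*\ge\tau$. Thus \eqref{eq:suff} applies to $k=\tau+x_1+\tau/b$, which is at most $(1+1/b)(\tau+\xl)$.

\emph{Proof of 2)}: If $T_h\ge n$, then $\xu=0$ by Theorem~\ref{thm:upper}. Otherwise, $\tau b-e^*\ge\tau(b-m)\ge2\tau$, and \eqref{eq:suff} gives $\xu\le x_1\le\xl$.

\emph{Proof of 1)}: It suffices to show that $\xu=0$, and we may assume $\tau=T_h<n$. Suppose first that $T_h=1$ and $b>m$. Then $\tau b-e^*\ge1$, and every pattern has a user in $\cB$ with $a_i=0$. This user contributes $-1$ to $\Delta(\pi)$ if it lies in $\cB_0$, and forces $d(\cA,\cB_p)\le0$ if it lies in $\cB_p$ with $p\ge1$. In both cases, $\Delta(\pi)\le(s-1)-(s-1)=0$.

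Now suppose that $b>2m$. By the proof of 2), we only need $x_1=0$. Take a pattern with $s=1$ and $d=d(\cA,\cB_1)\ge1$, and let $b_1=|\cB_1|$. By \eqref{eq:da}, $e(\cA,\cB_1)\ge db_1$. The links of $\cB_1$ outside $\cA$ end in $n-d$ relays, so also $e(\cA,\cB_1)\ge nb_1-(n-d)m$. Use the first bound if $b_1\le m$ and the second otherwise. Since $d\le\tau\le n$, both give $e(\cA,\cB_1)\ge dm+\tau(b_1-m)$. Hence
\[\sum_{i\in\cB_0}(\tau-a_i)\ge\tau(b-b_1)-\tau m+e(\cA,\cB_1)\ge\tau(b-2m)+dm\ge d,\]
that is, $\Delta(\pi)\le0$.

\emph{Proof of 3)}: Here $t<b$ by \eqref{eq:feas}, and $e^*=b$ because $b\le m$. Let $\cB_1$ consist of $t$ users with the same relays, let $\cA$ consist of one of these relays, and let $\cB_0$ consist of $b-t$ other users of that relay. This pattern has $\Delta(\pi)=1$, so $\xl\ge x$, where $x=1/(b-t)$.

For the reverse bound, we check \eqref{eq:P} with $k=1+x$ and $\mu=kb-e^*=1+tx$. It is clear if some $d(\cA,\cB_p)\le0$. Otherwise, for each $p\ge1$, the users of $\cB_p$ have the same relay set, and this set contains $\cA$. Then $\mu-d(\cA,\cB_p)=tx\ge\sum_{i\in\cB_p}(k-a_i)$. The left side of \eqref{eq:P} is thus at least $\sum_{i\in\cB}(k-a_i)\ge\mu$. By (P1), $\xu\le x$.

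\subsection{Proof of Theorem~\ref{thm:cyclic}}
Suppose that a user set $\cC$ meets $\ell\ge1$ classes. Then $|\cH(\cC)|$ is the sum of $\min\{n,\gamma\}$ over the $\ell$ cyclic differences $\gamma$ between successive ones. Unless $|\cH(\cC)|=K$, one of these differences exceeds $n$. Therefore,
\begin{equation}\label{eq:nbr}
|\cH(\cC)|\ge\min\{K,n+\ell-1\},
\end{equation}
with equality for consecutive classes. If $n\ge2$ and $|\cH(\cC)|=n+\ell-1<K$, the classes must be consecutive. By \eqref{eq:nbr}, condition \eqref{eq:feas} holds if and only if $K\ge n+T_h$ and $\lceil b/t\rceil>T_h$. This is the first claim, and we assume it from now on.

Call a user set an \emph{arc} if it consists of $c\ge0$ consecutive classes and fewer than $t$ users of a neighboring class (of any one class if $c=0$). The complement of an arc is an arc. Rotations, reflections and permutations within classes are automorphisms of the network. The group they generate is transitive on the arcs of each size.

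\begin{lem}\label{lem:estar}
Formula \eqref{eq:estar} holds, and $e^*$ is attained by a pair $(\cA,\cB)$ in which $\cB$ is an arc.
\end{lem}
\begin{pf}
Let $|\cA|=T_h$, and let $a(u)$ be the value of $a_i$ on class $u$. We claim that for $\theta\in[0:\tau]$,
\begin{equation}\label{eq:major}
\sum_{u\in\mathbb{Z}_K}(a(u)-\theta)^+\le(T_h-\theta)(n-\theta),
\end{equation}
with equality if the relays of $\cA$ are consecutive. Both sides vanish for $\theta=\tau$, so let $\theta<\tau$. Let $\gamma_1,\dots,\gamma_{T_h}$ be the cyclic differences of $\cA$, indexed cyclically. Consider the $T_h$ intervals that run from an element of $\cA$ to its $\theta$-th successor. The relay set of class $u$ contains exactly $(a(u)-\theta)^+$ of them. By double counting, the left side of \eqref{eq:major} equals
\[\sum_{p=1}^{T_h}(n-\gamma_p-\dots-\gamma_{p+\theta-1})^+.\]
This function is convex on the simplex $\{\gamma_p\ge1,\ \sum_p\gamma_p=K\}$, whose vertices correspond to consecutive relays. At a vertex, $T_h-\theta$ terms equal $n-\theta$, and the others vanish because $K-T_h+1>n$. This proves the claim.

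Since $e(\cA,\cB)\le\theta b+t\sum_u(a(u)-\theta)^+$, the right side of \eqref{eq:estar} is an upper bound on $e^*$. For $\cA=[T_h]$, the sequence $a(u)=(\min\{u,\tau,n+T_h-u\})^+$, $u\in[K]$, is unimodal. So $b$ users with the largest $a_i$ can be chosen to form an arc $\cB$. Equality then holds for $\theta=\min_{i\in\cB}a_i$.
\end{pf}

If $T_h\ge n$, then $b>m$ and $x^*=0$, and Theorem~\ref{thm:match}(1) applies. From now on, let $\tau=T_h<n$, $x=x^*$ and $k=\tau+x$.

\emph{Proof of $\cK^*\subseteq\cQ(k)$}: For $x=0$, use Theorem~\ref{thm:lower}. Otherwise, let $\ell$ attain the maximum in \eqref{eq:xstar}. Take $\cA=[\tau]$, and let $\cB_1$ be the union of the classes $\tau-\ell+1,\dots,\tau$. Then $d(\cA,\cB_1)=\tau-\ell+1$. The range of $\ell$ gives $0<b-\ell t\le t(n-\tau)$. Let $\cB_0$ consist of the first $b-\ell t$ users of the classes $\tau+1,\dots,n$, taken class by class. All of them have $a_i=\tau$. With $\cT=\bar\cB$, Lemma~\ref{lem:pattern} gives
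\begin{equation}\label{eq:increment}
h(X_{\cT\cup\cB_0})-h(X_{\cT})\ge\tau|\cB_0|+\tau-\ell+1=k|\cB_0|.
\end{equation}
By \eqref{eq:hkey}, $R_Z\ge k/n$.

For the source key, let $F(\nu)$ be the average of $h(X_{\cC})$ over the arcs $\cC$ of size $\nu$. Let $\hat F$ be the piecewise linear function that agrees with $F$ at $0,t,\dots,Kt$. For $1\le c<K$, apply submodularity to $c$ consecutive classes and their shift by one, and average. This gives $2F(ct)\ge F(ct+t)+F(ct-t)$, so $\hat F$ is concave. Shearer's inequality, applied within the partial class of an arc and conditioned on its full classes, gives $F\ge\hat F$.

Both $\cT$ and $\cT\cup\cB_0$ are arcs, and \eqref{eq:increment} holds for every image of the pattern under the group. Averaging over the group, we obtain
\[\hat F(N-\ell t)-\hat F(T_u)\ge F(N-\ell t)-F(T_u)\ge k(N-\ell t-T_u).\]
By concavity, every slope of $\hat F$ on $[0,T_u]$ is at least $k$. As $\hat F(0)=0$, it follows that $F(T_u)\ge kT_u$. By Lemma~\ref{lem:estar}, the set $\cT^*$ in \eqref{eq:total} can be taken to be an arc. Averaging \eqref{eq:total} over the group now gives $n\RS\ge F(T_u)+e^*\ge kT_u+e^*$.

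\emph{Proof of $\cQ(k)\subseteq\cK^*$}: We verify \eqref{eq:P} with $\mu=\tau+tx$ for all $s\ge0$. The case $s=0$ gives $\mu\le kb-e^*$. Then (P2) and (P1) give $\xu\le x$, and Theorem~\ref{thm:upper} applies.

For nonempty $\cC$, let $\delta(\cC)=\tau-d(\cA,\cC)=|\cH(\cC)\cup\cA|-n\ge0$. Then \eqref{eq:P} reads
\begin{equation}\label{eq:cost}
\sum_{p=1}^s\big(tx+\delta(\cB_p)\big)+\sum_{i\in\cB_0}\big(x+\delta(\{i\})\big)\ge\tau+tx.
\end{equation}
If a class meets some $\cB_p$ with $p\ge1$, move all of its users in $\cB$ to that part, and delete any of $\cB_1,\dots,\cB_s$ that becomes empty. This does not increase the left side. We may thus assume that no class is split between parts. Define the \emph{blocks} to be $\cB_1,\dots,\cB_s$ together with the nonempty intersections of $\cB_0$ with the classes. Let $D$ be the sum of $\delta$ over all blocks. The left side of \eqref{eq:cost} is at least
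\begin{equation}\label{eq:costlb}
D+x(st+|\cB_0|).
\end{equation}
Since $s\ge1$ or $|\cB_0|=b>t$, this settles the case $D\ge\tau$.

Assume $D\le\tau-1$. Each block $\cC$ then has $|\cH(\cC)|\le n+D<K$. By \eqref{eq:nbr}, it meets at most $\delta(\cC)+1$ classes. Call it \emph{tight} if it meets exactly that many. The classes of a tight block are consecutive, and $\cA\subseteq\cH(\cC)$.

We claim that the number $z$ of tight blocks is at most $n-\tau+1$. Assume $z\ge2$, put $w=K-n\ge\tau$, and rotate so that relay $0$ belongs to $\cA$. If the $p$-th tight block meets the classes $u_p,\dots,u_p+\delta_p$, the relays not linked to it form the interval
\[\cJ_p=[u_p+\delta_p+1:u_p+w].\]
It has $w-\delta_p\ge1$ elements and avoids $\cA$. Choose the integers $u_p$ so that $\cJ_p\subseteq[K-1]$, and order them increasingly. Blocks share no class, so $u_{p+1}\ge u_p+\delta_p+1$. Since $\delta_1+\delta_2\le D<w$, the interval $\cJ_2$ has at least $\delta_1+1$ elements, and its last $\delta_1+1$ elements lie to the right of $\cJ_1$. Each later interval adds at least its right endpoint. Hence
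\[K-\tau\ge\Big|\bigcup_p\cJ_p\Big|\ge(w-\delta_1)+(\delta_1+1)+(z-2)=w+z-1,\]
which proves the claim.

Consequently, $\cB$ meets at most $D+n-\tau+1$ classes, and this number is at least $\lceil b/t\rceil$. So $\ell=D+1$ is allowed in \eqref{eq:xstar}, which gives $x(b-tD-t)\ge\tau-D$. Moreover, $b-|\cB_0|\le t\sum_{p=1}^s(\delta(\cB_p)+1)\le t(D+s)$. Thus \eqref{eq:costlb} is at least $D+x(b-tD)\ge\tau+tx$. This proves \eqref{eq:cost} and Theorem~\ref{thm:cyclic}.

\section{Conclusion}\label{sec:conclusion}

We studied the keys needed for HSA with a trusted server and colluding relays and users. Whenever the optimal load is attainable, we determined both key rates at that load for multiple cyclic networks, and for arbitrary homogeneous networks with $T_h\ge n$ or $T_u+\min\{T_h,2\}m<N$. For every homogeneous network, we determined the individual key rate to within a factor $1+1/(N-T_u)$, and exactly if $T_h=1$ or $T_u\le N-m-2$. For $T_hm+T_u<N$, we obtained the full rate region.

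Three questions remain open. 1) For general homogeneous networks with $\xu>0$, we have not determined the source key rate. If in addition $2\le T_h<n$ and $N-T_u\le m+1$, our two bounds on the individual key rate may differ. 2) When $T_hm+T_u\ge N$, the tradeoff between the keys and loads above $1/n$ is not determined here. 3) The case of a colluding server, also raised in \cite{Xu}, is not covered by our results.

\end{document}
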